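\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\J}{\mathbf{J}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
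\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Optimal singular value shrinkage for operator norm loss\\ at arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating a matrix of arbitrary rank from an observation in Gaussian noise, with error measured in operator norm. For a signal of fixed rank $r$, Leeb found the best rule that keeps $r$ singular components of the observation. We remove both the restriction on the signal and the restriction on the estimator. For every bounded limiting signal spectrum, we express the asymptotic minimax loss over all estimators by a variational formula, and show that continuous shrinkers applied to all the singular values come arbitrarily close to it. For rank $o(n)$ we solve the variational problem. The optimal shrinker then has full rank, and its loss is strictly below Leeb's at every signal strength and every positive aspect ratio.
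\end{abstract}

\section{Introduction}

In matrix denoising, one observes $\Y=\X+\G$ and wishes to recover $\X$. Here $\G$ will have iid Gaussian entries. A \emph{singular value shrinker} retains the singular vectors of $\Y$ and applies a function to its singular values. When the rank of $\X$ stays fixed as the dimensions grow, optimal shrinkers are known for many losses \cite{shabalin}, \cite{nadakuditi}, \cite{gavish}.

For operator norm loss, Leeb \cite{leeb} used the framework of Gavish and Donoho \cite{gavish} to find the best estimator supported on the top $r$ singular components of $\Y$, where $r$ is the fixed rank of $\X$. Montanari, Ruan and Yan \cite{montanari} found the minimax operator norm risk over all estimators for incoherent signals of fixed rank, also in non-Gaussian noise. Their constant is a worst case over the signal strength. When the rank is proportional to the dimension, the optimal rules of which we are aware concern Frobenius loss \cite{bun}, \cite{troiani}, \cite{pourkamali}. That loss can be minimized one singular value at a time, whereas the operator norm couples all of them.

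In this paper, we determine the optimal operator norm loss over all estimators, with no assumption on the rank. The main step is a regularity estimate: after averaging over rotations and over a small amount of added noise, any estimator behaves like a continuous shrinker. The optimal loss is consequently given by a distance in an algebra of free random variables. For signals of rank $o(n)$ we compute this loss and an optimal shrinker. The shrinker makes use of the bulk singular vectors, and improves strictly on that of \cite{leeb} even at rank one.

Section \ref{sec-prelim} sets up the model and collects the known results we need. Section \ref{sec-shrinkage} states the theorem for arbitrary rank. Section \ref{sec-low} gives the explicit solution in the low-rank regime and compares it with \cite{leeb}. The proofs are in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

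\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}

Let $\Y=\X+\G$ be $p$-by-$n$, where $\X$ is deterministic and $\G$ has iid $N(0,1/n)$ entries. We assume $p\le n$ and $p/n\to\gamma\in(0,1]$; for tall matrices, apply the results to $\sqrt{n/p}\,\Y^T$. The index $n$ is usually suppressed. The singular values of $\X$ are $t_1\ge\dots\ge t_p$, and $\Y=\sum_{k\le p}\sigma_k\hat\u_k\hat\v_k^T$ is the SVD of $\Y$. We write $\|\cdot\|$ for the operator norm and $\G'$ for an independent copy of $\G$.

Let $K\subset[0,\infty)$ be compact and let $\mu$ be a probability measure on $K$. We denote by $\cS(\mu,K)$ the class of signal sequences with
\begin{align}
\frac1p\sum_{k=1}^p\delta_{t_k}\to\mu\ \text{ weakly},\qquad \max_k\dist(t_k,K)\to0 .
\end{align}
The set $K$ may be larger than $\supp\mu$, which allows for spikes. The model of \cite{leeb} lies in $\cS(\delta_0,\{0,t_1,\dots,t_r\})$. In the one case where $\gamma=1$ and $0\notin K$, we assume $p=n$.

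A \emph{shrinker} is an odd continuous function $f:\R\to\R$. It acts on all the singular values:
\begin{align}
f(\Y)=\sum_{k=1}^p f(\sigma_k)\hat\u_k\hat\v_k^T .
\end{align}
We compare shrinkers with arbitrary estimators that are told the singular values of $\X$. Define
\begin{align}
R_n(\X)=\inf_{\widehat\X}\ \sup_{\mb O_1,\mb O_2}\E\,\|\widehat\X(\mb O_1\X\mb O_2^T+\G)-\mb O_1\X\mb O_2^T\| ,
\end{align}
where $\widehat\X$ is any measurable map and $\mb O_1,\mb O_2$ are orthogonal. By convexity, randomized estimators do no better. By equivariance, $R_n(\X)\le\E\|f(\Y)-\X\|$ for every shrinker $f$.

\subsection{Asymptotics of the model}
\label{sec-asymptotics}

The singular values of $\G$ have limiting law
\begin{align}
d\rho(\sigma)=\frac{\sqrt{4\gamma-(\sigma^2-1-\gamma)^2}}{\pi\gamma\sigma}\,d\sigma
\quad\text{on }[\sigma_-,\sigma_+],\qquad \sigma_\pm=1\pm\sqrt\gamma ,
\end{align}
and the extreme ones converge almost surely to $\sigma_\pm$ \cite{bai}.

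We use Gaussian concentration in the following way. If $f$ is $C$-Lipschitz, so is $\Y\mapsto f(\Y)$ in Frobenius norm, and hence
\begin{align}
\label{eq-conc}
\mathbb P\Big(\big|\|f(\Y)-\X\|-\E\|f(\Y)-\X\|\big|>\eps\Big)\le2e^{-n\eps^2/2C^2}.
\end{align}
Also $\mathbb P(\|\G\|>2+\eps)\le e^{-n\eps^2/2}$. Thus, for bounded signals and polynomial $f$, the loss and its mean differ by $o(1)$ almost surely. Moreover, limit statements about the loss that hold almost surely for each odd polynomial extend, by uniform approximation, to all shrinkers on a single event of probability one.

For a matrix $\mb A$, put $\ol{\mb A}=\left(\begin{smallmatrix}0&\mb A\\ \mb A^T&0\end{smallmatrix}\right)$, and let $\J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The eigenvalues of $\ol\Y$ are the $\pm\sigma_k$ together with $n-p$ zeros, and $f(\ol\Y)=\ol{f(\Y)}$.

\begin{prop}[\cite{dozier}]
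\label{prop-ds}
For a sequence in $\cS(\mu,K)$, the empirical law of the $2p$ numbers $\pm\sigma_k$ converges almost surely to a law $\nu_1$ depending only on $\mu$ and $\gamma$. Put $\nu_2=\gamma\nu_1+(1-\gamma)\delta_0$. For $\im z>0$, let
\begin{align*}
m_j(z)=\int\frac{d\nu_j(x)}{z-x},\qquad \zeta_1=z-m_2,\qquad\zeta_2=z-\gamma m_1,\qquad
\mb M_t(\zeta)=\begin{pmatrix}\zeta_1&-t\\-t&\zeta_2\end{pmatrix}^{-1}.
\end{align*}
Then
\begin{align}
\label{eq-ds}
m_1=\int\mb M_t(\zeta)_{11}\,d\mu(t),\qquad
m_2=\gamma\int\mb M_t(\zeta)_{22}\,d\mu(t)+\frac{1-\gamma}{\zeta_2}.
\end{align}
\end{prop}

The first identity is the equation of \cite{dozier} at the point $z^2$. The second follows from it, since $\zeta_2m_2=\gamma\zeta_1m_1+1-\gamma$. The limiting eigenvalue law of $\ol\Y$ is $\nu=(\gamma\nu_1+\nu_2)/(1+\gamma)$.

We also use strong asymptotic freeness, proved for the GUE by Male \cite{male} and for the GOE by Fan, Sun and Wang \cite[Section 4.2]{fan}. It states the following. Suppose the normalized trace and the norm of every polynomial in a tuple of deterministic matrices converge to those of a tuple in a von Neumann algebra with a faithful tracial state. Then the same holds almost surely after a normalized GOE matrix is adjoined to the first tuple and a free standard semicircular element to the second.

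Let $\mb\Pi$ project $\R^{p+n}$ onto its first $p$ coordinates. The pair $(\mb\Pi,\ol\X)$ is a direct sum of the blocks $(\diag(1,0),t_k\J)$ and $n-p$ scalar blocks $(0,0)$. If $K=\supp\mu$, it therefore converges in the above sense to a pair $(e,x)$ determined by $\mu$ and $\gamma$. (When $\gamma=1$, the scalar block is either absent or a summand of the block with $t=0$.) Let $w$ be semicircular and free from $(e,x)$, and set
\begin{align}
\label{eq-D}
y=x+\sqrt{1+\gamma}\,\big(ew(1-e)+(1-e)we\big),\qquad
\L_\mu(f)=\|f(y)-x\|,\qquad D(\mu)=\inf_f\L_\mu(f).
\end{align}
The infimum is over shrinkers, or equivalently over odd polynomials. Since $\ol\G$ is a rescaled off-diagonal part of a GOE matrix, we obtain:

\begin{prop}
\label{prop-strong}
For a sequence in $\cS(\mu,\supp\mu)$, almost surely $\|f(\Y)-\X\|\to\L_\mu(f)$ for all shrinkers $f$, and all eigenvalues of $\ol\Y$ lie within $o(1)$ of $\supp\nu$.
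\end{prop}

\subsection{The shrinker of \cite{leeb}}

Put $t_c=\gamma^{1/4}$, and for $t>0$ define
\begin{align}
\omega_t=\frac{\sqrt{(t^2+1)(t^2+\gamma)}}{t},\qquad
\kappa_t=\sqrt{\frac{t^2+\gamma}{t^2+1}},\qquad
c_t^2=\frac{(t^4-\gamma)_+}{t^2(t^2+\gamma)},\qquad
\tilde c_t^2=\frac{(t^4-\gamma)_+}{t^2(t^2+1)},
\end{align}
with $c_t,\tilde c_t\ge0$. The function $\omega_t$ decreases to $\sigma_+$ on $(0,t_c]$ and increases afterwards, and $\kappa_t$ is nondecreasing. At fixed rank $r$, a simple singular value $t_k>t_c$ produces an outlier $\sigma_k\to\omega_{t_k}$, whose left and right singular vectors make cosines $c_{t_k}$ and $\tilde c_{t_k}$ with those of $\X$ \cite{benaych}. Theorem 3.1 of \cite{leeb} says that among estimators $\sum_{k\le r}q_k\hat\u_k\hat\v_k^T$, it is optimal to take $q_k=t_k\kappa_{t_k}$ for outliers and $q_k=0$ otherwise. The limiting loss is $\ell(t_1)$, where
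\begin{align}
\ell(t)=t\sqrt{1-\tilde c_t^2}=\min\{t,\kappa_t\}.
\end{align}

\section{Optimal shrinkage}
\label{sec-shrinkage}

\subsection{The optimal loss}

Call a measure $\mu$ \emph{thick} if $\int(t-s)^{-2}d\mu(s)=\infty$ for every $t\in\supp\mu$. Finitely supported measures are thick, as is $\rho$. Every compact $K\subset[0,T]$ is the support of a thick probability measure $\mu^K$. Indeed, push forward the uniform law on $[0,T]$ by a nearest-point map onto $K$; the result gives mass at least $\eps/T$ to $[t-2\eps,t+2\eps]$ for $t\in K$ and small $\eps$.

Write $a\cdot\mu$ for the image of $\mu$ under $t\mapsto at$. With $D$ as in \eqref{eq-D}, define
\begin{align}
\label{eq-Lambda}
\mu_a=a\cdot\big(a^2\mu+(1-a^2)\mu^K\big),\qquad
\Lambda(\mu,K)=\inf_{0<a<1}\frac{D(\mu_a)}{a}.
\end{align}
Our main result identifies $\Lambda$ as the optimal loss. In particular, $\Lambda$ does not depend on the choice of $\mu^K$.

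\begin{thm}
\label{thm-main}
Let $K\subset[0,\infty)$ be compact and let $\mu$ be any probability measure on $K$.
\begin{enumerate}
\item[(a)] For each $\eps>0$ there is an odd polynomial $f$ such that, for every sequence in $\cS(\mu,K)$, almost surely
\begin{align*}
\limsup_{n\to\infty}\|f(\Y)-\X\|\le\Lambda(\mu,K)+\eps .
\end{align*}
\item[(b)] No estimator does better: there is a sequence in $\cS(\mu,K)$ with $R_n(\X)\to\Lambda(\mu,K)$.
\item[(c)] If $K=\supp\mu$, then $\Lambda(\mu,K)=D(\mu)=\inf_f\|f(y)-x\|$.
\item[(d)] If $\mu$ is thick, then for all but countably many $a>0$, every sequence in $\cS(\mu,\supp\mu)$ satisfies $R_n(a\X)\to D(a\cdot\mu)$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{proof-main}.

\begin{rmk}
The function $\L_\mu$ is convex. By Proposition \ref{prop-strong}, its minimum over polynomials of fixed degree with bounded coefficients is the limit of $\min_f\|f(\Y)-\X\|$ for one simulated pair $(\X,\Y)$. The latter problem is a semidefinite program.
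\end{rmk}

The shrinker can also be chosen from the data, without knowledge of $\mu$.

\begin{prop}
\label{prop-adapt}
There is a shrinker $\hat f$, selected using only $K$, the dimensions, and $\sigma_1,\dots,\sigma_p$, with the following property. For every $\mu$ and every sequence in $\cS(\mu,K)$ whose singular values lie in $K$, almost surely $\limsup\|\hat f(\Y)-\X\|\le\Lambda(\mu,K)$.
\end{prop}

\begin{rmk}
If $K=[0,T]$, only a bound on $\|\X\|$ is needed. In that case the sequence constructed for Theorem \ref{thm-main}(b) has its singular values in $K$, so $\hat f$ is asymptotically minimax for all $\mu$ simultaneously. We make no claim about the cost of computing $\hat f$.
\end{rmk}

\subsection{Two exact values at proportional rank}

\begin{prop}
\label{prop-examples}
(a) If $t=\max K$ satisfies $0<2t^2<\gamma\,\mu(\{t\})$, then $\Lambda(\mu,K)=t$.

(b) If $\mu=s\cdot\rho$ with $s>0$, then $\Lambda(\mu,\supp\mu)=(1+\sqrt\gamma)\,s/\sqrt{1+s^2}$, and this value is attained by $f(\sigma)=s^2\sigma/(1+s^2)$.
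\end{prop}

Part (a) says that if the top singular value is weak and has proportional multiplicity, then the zero estimator is optimal. We will see next that this never happens at rank $o(n)$.

\section{The low-rank regime}
\label{sec-low}

\subsection{The optimal singular values}

We now solve the case $\mu=\delta_0$. For $t,\beta>0$, put $h=\omega_t(\beta+\beta^{-1})/2$ and
\begin{align}
\label{eq-lambda}
\Psi_t(\beta)=\frac12\left(\beta t\kappa_t+\frac{\ell(t)^2}{\beta t\kappa_t}
-\gamma\int\frac{h-\sqrt{h^2-\sigma^2}}{\omega_t^2-\sigma^2}\,d\rho(\sigma)\right),
\qquad \lambda(t)=\min_{\beta>0}\Psi_t(\beta).
\end{align}
The integrand is at most $\sigma_+/(\sigma_+^2-\sigma^2)$, which is $\rho$-integrable. Hence $\Psi$ is jointly continuous and the minimum is attained.

Given $s>0$, $L>0$, and a continuous $\varphi:[\sigma_-,\sigma_+]\to(-1,1)$, define
\begin{gather}
P_s=\gamma\int\frac{\varphi^2}{1-\varphi^2}\frac{d\rho}{\omega_s^2-\sigma^2},\qquad
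Q_s=\gamma\int\frac{\sigma\varphi}{1-\varphi^2}\frac{d\rho}{\omega_s^2-\sigma^2},\qquad
b_s=\frac{L+Q_s}{s},\nonumber\\
\alpha_s=1-c_s^2+(1+s^{-2})P_s,\qquad
\tilde\alpha_s=1-\tilde c_s^2+(1+\gamma s^{-2})P_s,\qquad
\Delta_s=b_s^2-\alpha_s\tilde\alpha_s,\nonumber\\
\label{eq-interval}
I_s=\left\{q:\ \Big|q-\frac{Lc_s\tilde c_sb_s}{\Delta_s}\Big|\le
L\sqrt{\Big(1-\frac{c_s^2\tilde\alpha_s}{\Delta_s}\Big)\Big(1-\frac{\tilde c_s^2\alpha_s}{\Delta_s}\Big)}\right\}.
\end{gather}
Now fix $t$, take $h$ from a minimizer $\beta$ in \eqref{eq-lambda}, and set
\begin{align}
\label{eq-phi}
L=\lambda(t),\qquad\varphi(\sigma)=\varphi_t(\sigma)=\frac{\sigma}{h+\sqrt{h^2-\sigma^2}} .
\end{align}
Define the odd function $f_t$ by
\begin{align}
\label{eq-ft}
f_t(\sigma)=
\begin{cases}
L\varphi_t(\sigma),&0\le\sigma\le\sigma_+,\\
\text{the point of $I_s$ nearest to }L\varphi_t(\sigma_+),&\sigma=\omega_s,\ t_c<s\le t,
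\end{cases}
\end{align}
and continue it by its last value for larger $\sigma$. The second case is void if $t\le t_c$.

\begin{thm}
\label{thm-low}
Suppose $\|\X\|\to t>0$ and $\|\X\|_\Fr^2=o(n)$; the second condition is automatic if $\X$ has rank $o(n)$. Then $f_t$ is a well-defined shrinker, and almost surely
\begin{align}
\lim_{n\to\infty}\|f_t(\Y)-\X\|=\lim_{n\to\infty}R_n(\X)=\lambda(t).
\end{align}
If $t>t_c$, the same loss is attained by $f_{\hat t}$, where $\hat t\ge t_c$ solves $\omega_{\hat t}=\max\{\sigma_1,\sigma_+\}$.
\end{thm}

Theorem \ref{thm-low} is proved in Section \ref{proof-low}.

\begin{rmk}
The optimal loss depends only on the top singular value, and the others need not be distinct or convergent. When $t\le t_c$, the value of $t$ must be supplied to the shrinker.
\end{rmk}

\subsection{Comparison with the shrinker from \cite{leeb}}

\begin{prop}
\label{prop-compare}
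For all $t>0$ and $\gamma\in(0,1]$ we have $\lambda(t)<\ell(t)$. If $\gamma=1$ and $t\le1$, then $\ell(t)=t$, while
\begin{align}
\lambda(t)=\frac t2+\frac1{2\pi}\int_0^2\sqrt{\frac{4-\sigma^2}{(t+1/t)^2-\sigma^2}}\,d\sigma .
\end{align}
In particular, $\lambda(1)=\frac12+\frac1\pi\approx0.818$ and $\ell(1)=1$.
\end{prop}

The gain comes from the bulk. No single bulk singular vector is correlated with the signal in the limit, but their joint contribution is not negligible, and the operator norm does not charge for the number of components used. Both $\lambda(t)$ and $\ell(t)$ tend to $1$ as $t\to\infty$, which is the worst-case constant of \cite{montanari}.

\section{Proofs}
\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-main}}
\label{proof-main}

The theorem rests on three lemmas. The first reduces arbitrary estimators to shrinkers, the second verifies its main hypothesis, and the third removes all regularity assumptions on $\mu$.

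\begin{lem}
\label{lem-smooth}
Consider a sequence in $\cS(\mu,K)$ for which $\nu$ is thick. Suppose that almost surely:
\begin{enumerate}
\item[(i)] all eigenvalues of $\ol\Y$, except possibly $\pm\sigma_1$, lie within $o(1)$ of $\supp\nu$;
\item[(ii)] $\liminf\|f(\Y)-\X\|\ge L$ for all shrinkers $f$.
\end{enumerate}
Then $\liminf R_n(a\X)\ge aL$ for every $0<a<1$.
\end{lem}

\begin{lem}
\label{lem-thick}
If $\mu$ is thick, then so is $\nu$.
\end{lem}

\begin{lem}
\label{lem-pad}
For every $0<a<1$ and every odd polynomial $f$, there is an odd polynomial $g$ such that $\limsup\E\|g(\Y)-\X\|\le\L_{\mu_a}(f)/a$ for every sequence in $\cS(\mu,K)$.
\end{lem}

We deduce the theorem now, and prove the lemmas afterwards. Part (a) follows from Lemma \ref{lem-pad} and concentration. It also gives $\limsup R_n(\X)\le\Lambda$ throughout $\cS(\mu,K)$.

For (b), note that $\mu_a$ is thick with support $aK$. Choose a sequence $\X^{(a)}$ with singular values in $aK$ and limiting law $\mu_a$. Proposition \ref{prop-strong} and Lemmas \ref{lem-smooth} and \ref{lem-thick} give
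\begin{align}
\liminf_{n\to\infty}R_n(a\X^{(a)})\ge aD(\mu_a)\ge a^2\Lambda .
\end{align}
As $a\uparrow1$, we have $a\cdot\mu_a\to\mu$ and $a^2K\to K$. So if $a=1-1/m(n)$ with $m(n)$ an integer tending to infinity slowly enough, the sequence $a\X^{(a)}$ belongs to $\cS(\mu,K)$ and has $\liminf R_n\ge\Lambda$.

For (c), part (a) and Proposition \ref{prop-strong} give $D(\mu)\le\Lambda$. Conversely, along the sequence from (b), $R_n(\X)\le\E\|f(\Y)-\X\|\to\L_\mu(f)$ for every odd polynomial $f$.

For (d), put $H(a)=D(a\cdot\mu)/a$. If $a<a'$, then Lemma \ref{lem-smooth}, applied to $a'\X$ with the factor $a/a'$, gives the first inequality in
\begin{align}
H(a')\le\liminf R_n(a\X)/a\le\limsup R_n(a\X)/a\le H(a).
\end{align}
Thus $H$ is nonincreasing, and the claim holds at each of its continuity points. \qed

\subsubsection{Proof of Lemma \ref{lem-smooth}}

\emph{Averaging.} Let $\eta^2=a^{-2}-1$ and $B=2\sup_n\|\X\|$. After division by $a$, estimating $a\X$ from $a\X+\G$ is the same as estimating $\X$ from $\Y+\eta\G'$. Replacing an estimate by $0$ when its norm exceeds $B$ does not increase the loss. By the classical invariance argument, replacing $\widehat\X$ by its Haar average
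\begin{align*}
F(\mb A)=\iint\mb O_1^T\widehat\X(\mb O_1\mb A\mb O_2^T)\mb O_2\,d\mb O_1\,d\mb O_2
\end{align*}
does not increase the maximal risk. Put $\widetilde F(\mb A)=\E F(\mb A+\eta\G')$. This map is smooth, equivariant, and bounded in norm by $B$, and Jensen's inequality gives
\begin{align*}
\E\|F(\Y+\eta\G')-\X\|\ge\E\|\widetilde F(\Y)-\X\| .
\end{align*}
By Fatou's lemma it suffices to show, for any sequence of such maps $F$, that almost surely $\liminf\|\widetilde F(\Y)-\X\|\ge L$.

\emph{A bound on divided differences.} Almost surely the $\sigma_k$ are distinct and positive. Let $\mb\Sigma$ be the $p$-by-$n$ diagonal matrix with these entries. It is fixed by changing the sign of both row $i$ and column $i$, so $\mb Q=\widetilde F(\mb\Sigma)$ is diagonal, with entries $q_1,\dots,q_p$ say. Then $\widetilde F(\Y)=\sum_kq_k\hat\u_k\hat\v_k^T$.

Let $\mathcal D$ be the derivative of $\widetilde F$ at $\mb\Sigma$. Differentiating the equivariance relation gives
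\begin{align*}
\mathcal D[\mb A_1\mb\Sigma-\mb\Sigma\mb A_2]=\mb A_1\mb Q-\mb Q\mb A_2
\end{align*}
for antisymmetric $\mb A_1,\mb A_2$. Write $\mb E_{ij}$ for the matrix units. Taking elementary antisymmetric matrices, we find for $i\ne j\le p<l$ that
\begin{align}
\label{eq-eigenvectors}
\frac{\mb E_{ij}+\mb E_{ji}}{\sqrt2},\qquad\frac{\mb E_{ij}-\mb E_{ji}}{\sqrt2},\qquad\mb E_{il}
\end{align}
are eigenvectors of $\mathcal D$, with respective eigenvalues
\begin{align*}
\frac{q_i-q_j}{\sigma_i-\sigma_j},\qquad\frac{q_i+q_j}{\sigma_i+\sigma_j},\qquad\frac{q_i}{\sigma_i}.
\end{align*}
On the other hand, differentiating the Gaussian density gives $\mathcal D[\mb H]=(n/\eta)\,\E[\mb F\la\G',\mb H\ra]$, where $\mb F=F(\mb\Sigma+\eta\G')$. By Cauchy--Schwarz, for $\|\mb H\|_\Fr=1$,
\begin{align}
\label{eq-cs}
\la\mb H,\mathcal D[\mb H]\ra^2\le\frac n{\eta^2}\,\E\la\mb F,\mb H\ra^2 .
\end{align}
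For fixed $i$, the matrices \eqref{eq-eigenvectors} are orthonormal and supported on row $i$ and column $i$. For fixed $l$, the $\mb E_{il}$ are orthonormal and supported on column $l$. Every row and column of $\mb F$ has length at most $B$. We sum \eqref{eq-cs} over each of these families, using Bessel's inequality. List the pairs $\pm(\sigma_k,q_k)$, together with $n-p$ copies of $(0,0)$, as $(\xi_i,w_i)$, $1\le i\le p+n$. The result is
\begin{align}
\label{eq-key}
\sum_{j:\,|\xi_j|\ne|\xi_i|}\left(\frac{w_i-w_j}{\xi_i-\xi_j}\right)^2\le\frac{2nB^2}{\eta^2}
\qquad\text{for every }i .
\end{align}
Because \eqref{eq-key} holds for every $i$, and not merely on average, it can control the operator norm.

\emph{Compactness.} Fix an outcome for which (i), (ii) and Proposition \ref{prop-ds} hold and $\|\Y\|$ is bounded. Pass to a subsequence realizing $\liminf\|\widetilde F(\Y)-\X\|$, along which the sets $\{(\xi_i,w_i)\}$ converge in Hausdorff distance to a compact set $\Gamma=-\Gamma$.

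We claim that $\Gamma$ is the graph of a function. Let $(\xi,w)$ and $(\xi,w')$ be points of $\Gamma$, approached along indices $i=i(n)$ and $i'=i'(n)$. If $\xi\notin\supp\nu$, then (i) forces $i=i'$ eventually, so $w=w'$. Suppose $\xi\in\supp\nu$, and fix $\eps>0$. For large $n$ and all $j$,
\begin{align*}
(w_i-w_{i'})^2\le2(w_i-w_j)^2+2(w_{i'}-w_j)^2,\qquad
(\xi_i-\xi_j)^2\le2\big((\xi-\xi_j)^2+\eps^2\big),
\end{align*}
and the second bound holds also for $i'$. Among the indices omitted from \eqref{eq-key}, at most one has $w_j\ne w_i$. Therefore
\begin{align*}
(w_i-w_{i'})^2\sum_j\frac1{(\xi-\xi_j)^2+\eps^2}\le\frac{16nB^2}{\eta^2}+\frac{16B^2}{\eps^2}.
\end{align*}
Dividing by $p+n$ and passing to the limit,
\begin{align*}
(w-w')^2\int\frac{d\nu(x)}{(\xi-x)^2+\eps^2}\le\frac{16B^2}{\eta^2}.
\end{align*}
Since $\nu$ is thick, letting $\eps\to0$ gives $w=w'$.

A function with compact graph is continuous. Extending it to $\R$ and taking the odd part, we obtain a shrinker $f$ whose graph contains $\Gamma$. Along the subsequence, $\|\widetilde F(\Y)-f(\Y)\|=\max_k|q_k-f(\sigma_k)|\to0$. Although $f$ depends on the outcome, (ii) applies to it, and the lemma follows. \qed

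\subsubsection{Proof of Lemma \ref{lem-thick}}

For symmetric matrices, this is closely related to Biane's description of the support of a free convolution with the semicircle law \cite{biane}. We argue directly from \eqref{eq-ds}; terms containing $1-\gamma$ are omitted if $\gamma=1$.

Let $\xi\in\R$ satisfy $\int(\xi-x)^{-2}d\nu(x)<\infty$. We must show that $\xi\notin\supp\nu$. Put $z=\xi+i\eta$ and let $\eta\downarrow0$. By dominated convergence, $\im m_j(z)=O(\eta)$ and
\begin{align}
\label{eq-zeta}
\zeta(z)=\zeta^0+i\eta\zeta'+o(\eta),\qquad\zeta^0\in\R^2,\quad\zeta'\in[1,\infty)^2 .
\end{align}
Since $\im\zeta_j\ge\eta$, we have $-\im\mb M_t=\mb M_t^*\diag(\im\zeta)\mb M_t\succeq\eta\,\mb M_t^*\mb M_t$. Hence \eqref{eq-ds} gives
\begin{align*}
\gamma\int\|\mb M_t(\zeta)\|_\Fr^2\,d\mu(t)+\frac{1-\gamma}{|\zeta_2|^2}\le-\frac{\im(\gamma m_1+m_2)}{\eta}=O(1).
\end{align*}
So $\zeta_2^0\ne0$ if $\gamma<1$. Let $\theta(t)$ be the smallest singular value of $\diag(\zeta^0)-t\J$. By Fatou's lemma, $\int\theta^{-2}d\mu<\infty$. As $\theta$ is $1$-Lipschitz and $\mu$ is thick, $\theta$ has no zero on $\supp\mu$.

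The right sides of \eqref{eq-ds} are therefore holomorphic in $\zeta$ near $\zeta^0$, and real for real $\zeta$. Call them $\Xi_1$ and $\Xi_2$, so that
\begin{align}
\label{eq-system}
\zeta+\big(\Xi_2(\zeta),\gamma\,\Xi_1(\zeta)\big)=(z,z).
\end{align}
Since $\partial(\mb M_t)_{jj}/\partial\zeta_k=-(\mb M_t)_{jk}^2$, the Jacobian of the left side at $\zeta^0$ is $\mb I-\mb B$, where $\mb B$ has nonnegative entries. Substituting \eqref{eq-zeta} gives $(\mb I-\mb B)\zeta'=(1,1)^T$. Thus $\mb B\zeta'<\zeta'$ entrywise, so $\mb B$ has spectral radius below $1$, and $\mb I-\mb B$ is invertible.

By the inverse function theorem, \eqref{eq-system} has a unique solution near $\zeta^0$ for $z$ in a disc about $\xi$. This solution is holomorphic, and real for real $z$. It agrees with $\zeta(z)$ on a vertical segment, and hence on the upper half-disc. So $\gamma m_1+m_2=2z-\zeta_1-\zeta_2$ extends continuously, with real values, to an interval about $\xi$. By Stieltjes inversion, $\nu$ gives this interval no mass. \qed

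\subsubsection{Proof of Lemma \ref{lem-pad}}

We embed $\Y$ in a larger matrix whose other blocks are simulated. Put $\delta=a^{-2}-1$. Let $\Z$ be a deterministic $\lfloor\delta p\rfloor$-by-$\lfloor\delta n\rfloor$ matrix with singular values in $K$ and limiting law $\mu^K$. Define
\begin{align*}
\X^+=\begin{pmatrix}\X&0\\0&\Z\end{pmatrix},\qquad
\Y^+=\begin{pmatrix}\Y&\G_{12}\\ \G_{21}&\Z+\G_{22}\end{pmatrix},\qquad
a_n=\sqrt{\frac n{n+\lfloor\delta n\rfloor}}\to a,
\end{align*}
where the new Gaussian blocks are independent with $N(0,1/n)$ entries. Then $a_n\Y^+$ follows our model, with signal $a_n\X^+$ in $\cS(\mu_a,\supp\mu_a)$. Let $\widehat\X$ be the top left block of $a_n^{-1}\E[f(a_n\Y^+)\mid\Y]$. By Jensen's inequality and Proposition \ref{prop-strong},
\begin{align}
\label{eq-pad}
\E\|\widehat\X-\X\|\le a_n^{-1}\,\E\|f(a_n\Y^+)-a_n\X^+\|\to\L_{\mu_a}(f)/a .
\end{align}

It remains to identify $\widehat\X$. Expand each monomial $(\Y^+\Y^{+T})^k\Y^+$ and integrate the new blocks by Wick's formula. A pairing with $m$ pairs contributes a factor $n^{-m}$, and joins the remaining factors into one open chain and several closed loops. The pairings identify row indices with row indices, and column indices with column indices, within the same block. So in the top left block, the open chain is $(\Y\Y^T)^j\Y$ for some $j\le k$. Each loop is a block dimension, or the trace of a power of $\Y\Y^T$ or $\Z\Z^T$. The chain and the loops are the vertices of a connected graph whose edges are the $m$ pairs, so there are at most $m$ loops.

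It follows that $\widehat\X=g_n(\Y)$, where $g_n$ is an odd polynomial of degree at most $\deg f$. Its coefficients are fixed polynomials in $a_n$, in $1/n$, and in the above dimensions and traces divided by $n$. By Proposition \ref{prop-ds} and the tail bound on $\|\G\|$, they converge in every $L^q$, $q<\infty$, to constants depending only on $f,a,\gamma,\mu,\mu^K$. Let $g$ be the limiting polynomial. Then $\E\|g_n(\Y)-g(\Y)\|\to0$, and \eqref{eq-pad} completes the proof. \qed

\subsection{Proof of Propositions \ref{prop-adapt} and \ref{prop-examples}}

\subsubsection{Proof of Proposition \ref{prop-adapt}}

Choose shrinkers $g_1,g_2,\dots$, dense for locally uniform convergence, with $g_j$ being $j$-Lipschitz. Let $\mathcal C$ be the compact set of matrices $\X'$ with singular values in $K$ such that
\begin{align*}
\max_k|\E\,\sigma_k(\X'+\G')-\sigma_k(\Y)|\le n^{-1/4}.
\end{align*}
Here and below, expectations are over $\G'$. Put $U_j=\sup_{\X'\in\mathcal C}\E\|g_j(\X'+\G')-\X'\|$. Let $\hat f$ be the first $g_j$ minimizing $U_j$ over $j\le n^{1/4}$, or $0$ if $\mathcal C$ is empty.

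By concentration of the $\sigma_k$, the bound \eqref{eq-conc}, and Borel--Cantelli, almost surely $\X\in\mathcal C$ eventually, and
\begin{align}
\label{eq-select}
\|\hat f(\Y)-\X\|\le\min_{j\le n^{1/4}}U_j+o(1).
\end{align}
Fix such an outcome on which Proposition \ref{prop-ds} also holds, and consider any sequence $\X'\in\mathcal C$. If $\mu'$ is a subsequential limit of its singular value laws, then $\mu'$ and $\mu$ produce the same $\nu_1$. But $\nu_1$ determines $\mu$. Indeed, \eqref{eq-ds} gives $\int(\zeta_1\zeta_2-t^2)^{-1}d\mu(t)=m_1/\zeta_2$, and $\zeta_1\zeta_2$ covers a negative half-line as $z$ runs up the imaginary axis. So every such sequence is in $\cS(\mu,K)$.

By Theorem \ref{thm-main}(a) and density, for each $\eps>0$ some fixed $j$ has $\limsup U_j\le\Lambda+\eps$. Now apply \eqref{eq-select}. \qed

\subsubsection{Proof of Proposition \ref{prop-examples}}

(a) The zero estimator and Theorem \ref{thm-main}(b) give $\Lambda\le t$. For the converse we use the second moment method. Take a sequence in $\cS(\mu,K)$ with $m$ singular values equal to $t$, where $m/n\to\gamma\mu(\{t\})$. Let $\mb U$ and $\mb V$ hold the corresponding singular vectors. For $\mb w$ uniform on the unit sphere of $\R^m$, put $\u=\mb U\mb w$, $\v=\mb V\mb w$, and $\Y'=\X-t\u\v^T+\G$.

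The likelihood ratio of $\Y'$ with respect to $\Y$ has second moment
\begin{align*}
\E\exp\big(nt^2\la\mb w,\mb w'\ra^2\big)\le(1-2nt^2/m)^{-1/2}=O(1).
\end{align*}
Here $\mb w'$ is an independent copy of $\mb w$, and we used that the even moments of $\la\mb w,\mb w'\ra$ are at most those of $N(0,1/m)$. If $\Lambda<t$, Theorem \ref{thm-main}(a) gives an $f$ with $\mathbb P(\|f(\Y)-\X\|\ge t)\to0$. By Cauchy--Schwarz, the same holds with $\Y'$ in place of $\Y$.

However, $\u^T(\X-t\u\v^T)=0$, so given $\mb w$ the law of $\Y'$ is invariant under the reflection $\mb I-2\u\u^T$. Hence $\u^Tf(\Y')\v$ is symmetric about $0$, and $\u^T(\X-f(\Y'))\v\ge t$ with probability at least $1/2$. This is a contradiction.

(b) The random sequence $\X=s\G'$ lies almost surely in $\cS(\mu,\supp\mu)$. Gaussian regression gives
\begin{align*}
\X=\frac{s^2}{1+s^2}\Y+\frac s{\sqrt{1+s^2}}\G'',
\end{align*}
where $\G''$ is a copy of $\G$ independent of $\Y$. By convexity and the symmetry of $\G''$, we have $\E\|f(\Y)-\X\|\ge s(1+s^2)^{-1/2}\E\|\G''\|$ for all $f$, with equality for the stated linear rule. Let $n\to\infty$ and use Theorem \ref{thm-main}(c). \qed

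\subsection{Proof of Theorem \ref{thm-low}}
\label{proof-low}

In this section $\nu_1,\nu_2,m_1,m_2$ are those of $\mu=\delta_0$, so $\nu_1$ is the symmetrization of $\rho$. We first describe the limit of a single spike. Let $\cH=L^2(\nu_1)\oplus L^2(\nu_2)$, let $\mathsf g$ be multiplication by the variable, and let $\mathsf S:\mathbb C^2\to\cH$ be the inclusion of the constant functions. For $s>0$ define
\begin{align}
\mathsf x_s=s\,\mathsf S\J\mathsf S^*,\qquad\mathsf y_s=\mathsf g+\mathsf x_s,\qquad
\L_1(f,s)=\|f(\mathsf y_s)-\mathsf x_s\| .
\end{align}
The unitary map $(\phi_1(x),\phi_2(x))\mapsto(\phi_1(-x),-\phi_2(-x))$ anticommutes with $\mathsf g$ and $\mathsf x_s$, so the spectrum of $f(\mathsf y_s)-\mathsf x_s$ is symmetric. This operator is a compact perturbation of $f(\mathsf g)$, so
\begin{align*}
\L_1(f,s)\ge|f|_\rho:=\max_{[\sigma_-,\sigma_+]}|f| .
\end{align*}
For continuous $\varphi:[\sigma_-,\sigma_+]\to(-1,1)$, define
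\begin{align}
\label{eq-Phi}
\Phi_s(\varphi)=s\sqrt{(\alpha_s+c_s^2)\tilde\alpha_s}-Q_s
=\sqrt{\big(s\kappa_s+\omega_sP_s\big)\Big(\frac{\ell(s)^2}{s\kappa_s}+\omega_sP_s\Big)}-Q_s .
\end{align}
The two forms agree because $s\kappa_s(1+s^{-2})=(s^2+\gamma)/(s\kappa_s)=\omega_s$.

\begin{lem}
\label{lem-decouple}
Under the hypotheses of Theorem \ref{thm-low}, almost surely, for all shrinkers $f$,
\begin{align*}
\L_1(f,t)\le\liminf\|f(\Y)-\X\|\le\limsup\|f(\Y)-\X\|\le\sup_{0<s\le t}\L_1(f,s).
\end{align*}
If $t>t_c$, then also $\sigma_1\to\omega_t$.
\end{lem}

\begin{lem}
\label{lem-one}
We always have $\Phi_s(\varphi)>0$. Let $f$ be a shrinker, let $L>|f|_\rho$, and put $\varphi=f/L$.
\begin{enumerate}
\item[(i)] If $\L_1(f,s)<L$, then $\Phi_s(\varphi)<L$.
\item[(ii)] Suppose $\Phi_s(\varphi)\le L$. If $s\le t_c$, then $\L_1(f,s)\le L$. If $s>t_c$, then $\Delta_s>0$, the set $I_s$ is a nonempty interval, and $\L_1(f,s)\le L$ whenever $f(\omega_s)\in I_s$.
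\end{enumerate}
\end{lem}

\begin{lem}
\label{lem-mono}
\begin{enumerate}
\item[(i)] $\lambda(t)=\inf_\varphi\Phi_t(\varphi)=\lim_{\eps\downarrow0}\Phi_t((1-\eps)\varphi_t)$. If $t\ne t_c$, the infimum is attained at $\varphi_t$.
\item[(ii)] For every $\varphi$, the function $s\mapsto\Phi_s(\varphi)$ is nondecreasing on $(0,t_c]$.
\item[(iii)] If $t>t_c$, then $\Phi_s(\varphi_t)<\lambda(t)$ for all $0<s<t$.
\end{enumerate}
In particular, $\lambda$ is positive and nondecreasing.
\end{lem}

We again derive the theorem before proving the lemmas.

\emph{Upper bound.} Suppose $t>t_c$, and take $L$ and $\varphi$ from \eqref{eq-phi}. By Lemma \ref{lem-mono}, $\Phi_s(\varphi)\le L$ for $s\le t$, strictly at $s=t_c$. So $\Delta_s>0$ on $[t_c,t]$, and the endpoints of $I_s$ are continuous there. Since $I_{t_c}=[-L,L]$ contains $L\varphi_t(\sigma_+)$, the function $f_t$ is well-defined and continuous. Lemma \ref{lem-one}(ii) gives $\L_1(f_t,s)\le\lambda(t)$ for all $s\le t$.

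If $t\le t_c$, apply Lemmas \ref{lem-one}(ii) and \ref{lem-mono}(ii) with $\varphi=(1-\eps)\varphi_t$ and $L=\Phi_t(\varphi)$. Letting $\eps\to0$ gives the same bound. In both cases, Lemma \ref{lem-decouple} gives $\limsup\|f_t(\Y)-\X\|\le\lambda(t)$. As $f_t$ is bounded, also $\limsup R_n(\X)\le\lambda(t)$.

\emph{Lower bound.} For any shrinker $f$ and any $L>\L_1(f,t)$, Lemma \ref{lem-one}(i) gives $L>\Phi_t(f/L)\ge\lambda(t)$. So by Lemma \ref{lem-decouple}, almost surely
\begin{align}
\label{eq-lowf}
\liminf\|f(\Y)-\X\|\ge\lambda(t)\quad\text{for all shrinkers }f .
\end{align}
To pass to arbitrary estimators, put $\eps_n=(\|\X\|_\Fr^2/n)^{1/4}\to0$. Only $o(n)$ singular values exceed $\eps_n$. After a rotation, $\X=\X_1\oplus\X_2$, where $\X_2$ is square and holds the $t_k>\eps_n$ with $k\ge2$. The matrix $\X_1$ has $n'=n-o(n)$ columns. If only $\X_1$ is rotated, the other blocks of $\Y$ have a known law and can be simulated. Hence
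\begin{align*}
R_n(\X)\ge\sqrt{n'/n}\;R_{n'}\big(\sqrt{n/n'}\,\X_1\big).
\end{align*}

Fix $a<1$ and apply Lemma \ref{lem-smooth} to the signal $a^{-1}\sqrt{n/n'}\,\X_1$, which is within $o(1)$ in norm of a matrix $(t/a)\u\v^T$. The law $\nu$ is thick by Lemma \ref{lem-thick}. The second singular value of $(t/a)\u\v^T+\G$ is at most $\|\G\|$, and its smallest is at least that of $\G(\mb I-\v\v^T)$, which tends to $\sigma_-$. Since also $0\in\supp\nu$, hypothesis (i) holds. By \eqref{eq-lowf}, hypothesis (ii) holds with $L=\lambda(t/a)\ge\lambda(t)$. Thus $\liminf R_n(\X)\ge a\lambda(t)$, and we let $a\uparrow1$.

\emph{Estimating $t$.} If $t>t_c$, then $\hat t\to t$ by Lemma \ref{lem-decouple}. Minimizers of $\Psi_{\hat t}$ stay in a compact subset of $(0,\infty)$, and their limit points minimize $\Psi_t$. Along a subsequence where they converge, $f_{\hat t}$ converges uniformly to the corresponding $f_t$, because \eqref{eq-interval} is continuous in $(s,L,h)$ and $\Delta_s>0$ on $[t_c,t]$. Every such $f_t$ has limiting loss $\lambda(t)$. \qed

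\subsubsection{Proof of Lemma \ref{lem-decouple}}

We adapt the reduction to a small matrix that is used to locate outliers in \cite{benaych}. It suffices to treat a polynomial $f$, of degree $m$ say. Changing $\X$ by $o(1)$ in norm, we may assume that it has rank $r=o(n)$ and that $t_1=t$. Write $\ol\X=\mb S\mb T\mb S^T$, where $\mb T=\bigoplus_{k\le r}t_k\J$ and the columns of $\mb S$ are the vectors $(\u_k,0)$ and $(0,\v_k)$ formed from the singular vectors of $\X$.

For every Lipschitz function $\psi$, almost surely
\begin{align}
\label{eq-iso}
\Big\|\mb S^T\psi(\ol\G)\mb S-\bigoplus_{k\le r}\mathsf S^*\psi(\mathsf g)\mathsf S\Big\|\to0 .
\end{align}
Indeed, by orthogonal invariance $\E\psi(\ol\G)$ is block diagonal with two scalar blocks, whose values tend to $\int\psi\,d\nu_1$ and $\int\psi\,d\nu_2$. The quadratic form of $\psi(\ol\G)$ at a fixed unit vector deviates from its mean by $\eps$ with probability at most $2e^{-cn\eps^2}$. A union bound over a $1/4$-net of the sphere in $\R^{2r}$, of size at most $9^{2r}=e^{o(n)}$, proves \eqref{eq-iso}.

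Expanding the powers of $\ol\G+\mb S\mb T\mb S^T$ gives
\begin{align*}
f(\ol\Y)-\ol\X=f(\ol\G)+\mb W\mb C\mb W^T,\qquad\mb W=[\mb S,\ \ol\G\mb S,\ \dots,\ \ol\G^{m-1}\mb S],
\end{align*}
where $\mb C$ is symmetric and its blocks are fixed polynomials in $\mb T$ and the $\mb S^T\ol\G^j\mb S$. Let $L>|f|_\rho$, so that $L-f(\ol\G)$ is eventually uniformly positive definite. Put $\mb\Gamma=\mb W^T(L-f(\ol\G))^{-1}\mb W$, and let $\chi_n$ be the largest eigenvalue of $\mb\Gamma^{1/2}\mb C\mb\Gamma^{1/2}$. Conjugating by $(L-f(\ol\G))^{-1/2}$ shows that $\|f(\Y)-\X\|-L$ has the sign of $\chi_n-1$.

The same algebra on $\cH$ shows that $\L_1(f,s)-L$ has the sign of $\chi(s)-1$. Here $\chi(s)$ is the largest eigenvalue of the corresponding $2m$-by-$2m$ matrix; it is continuous on $[0,t]$, with $\chi(0)=0$. By \eqref{eq-iso}, $\mb C$ and $\mb\Gamma$ are within $o(1)$ in norm of the direct sums over $k$ of their counterparts at $s=t_k$. Hence
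\begin{align*}
\chi_n=\max_{k\le r}\chi(t_k)+o(1).
\end{align*}
If $L>\sup_{s\le t}\L_1(f,s)$, then $\max_{[0,t]}\chi<1$, and the loss is eventually below $L$. If $|f|_\rho<L<\L_1(f,t)$, the loss is eventually above $L$. In any case the loss is at least $|f|_\rho-o(1)$, because $\mb W\mb C\mb W^T$ has rank $o(n)$. This proves the inequalities.

Finally, apply the same argument to $\ol\Y=\ol\G+\mb S\mb T\mb S^T$ with $L>\sigma_+$. Now $\chi_n\to t\sqrt{m_1(L)m_2(L)}$. This limit is strictly decreasing in $L$, and for $t>t_c$ it equals $1$ at $L=\omega_t$, by \eqref{eq-d} below. So $\sigma_1\to\omega_t$. \qed

\subsubsection{Proof of Lemma \ref{lem-one}}

We drop the subscript $s$. We first compute the $2$-by-$2$ spectral measure of $\mathsf y$ in the directions of the signal. Such measures are studied in \cite{noiry} and, for rectangular matrices, in \cite{chen}; we include the short calculation.

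Put $d=m_1m_2$. For $\mu=\delta_0$, equations \eqref{eq-ds} give
\begin{align}
\label{eq-d}
zm_1=1+d,\qquad zm_2=1+\gamma d,\qquad\gamma d^2+(1+\gamma-z^2)d+1=0 .
\end{align}
By the resolvent identity,
\begin{align}
\label{eq-res}
\mathsf S^*(z-\mathsf y)^{-1}\mathsf S=\big(\diag(1/m_1,1/m_2)-s\J\big)^{-1}
=\frac1{1-s^2d}\begin{pmatrix}m_1&sd\\sd&m_2\end{pmatrix}.
\end{align}
At a real point $x$ with $\sigma_-<|x|<\sigma_+$, the roots of the quadratic in \eqref{eq-d} are conjugate, so $|1-s^2d|^2=s^2(\omega^2-x^2)/\gamma$. Also $\im d=x\im m_1$. Taking imaginary parts in \eqref{eq-res}, the absolutely continuous part of the spectral measure is
\begin{align}
\label{eq-density}
\frac\gamma{s^2(\omega^2-x^2)}\begin{pmatrix}s^2+1&sx\\sx&s^2+\gamma\end{pmatrix}d\nu_1(x).
\end{align}
The function \eqref{eq-res} extends continuously to $\R\setminus\{0,\pm\omega\}$, so the rest of the measure consists of atoms at these points. Since $d(0)=-1$, the atom at $0$ is $\diag(0,(1-\gamma)/(1+s^2))$. On $[\sigma_+,\infty)$, $d$ decreases from $\gamma^{-1/2}$ to $0$. So there are poles at $\pm\omega$ exactly when $s>t_c$; at $s=t_c$ there is only an inverse square root singularity. From $d(\omega)=s^{-2}$ and $d'(\omega)=2\omega/(\gamma-s^4)$, the atoms at $\pm\omega$ are
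\begin{align*}
\frac12\begin{pmatrix}c^2&\pm c\tilde c\\ \pm c\tilde c&\tilde c^2\end{pmatrix}.
\end{align*}

The range of $\mathsf S$ is cyclic for $\mathsf g$, and hence for $\mathsf y$. So $\cH=\cH_0\oplus\cH_1$, where $\cH_1$ is spanned by the two eigenvectors at $\pm\omega$ if $s>t_c$, and is trivial otherwise. In a suitable orthonormal basis of $\cH_1$, the operator $f(\mathsf y)$ acts as $q\J$ with $q=f(\omega)$, and the $\cH_1$-component of $\mathsf S$ is $\mb D=\diag(c,\tilde c)$. Let $\mathsf S_0$ be the $\cH_0$-component.

On $\cH_0$, the operator $L+f(\mathsf y)$ is positive and invertible. Since $1/(1+\varphi)=1+(\varphi^2-\varphi)/(1-\varphi^2)$ and $\varphi$ is odd, \eqref{eq-density} gives
\begin{align}
\label{eq-N}
\mb N:=\mathsf S_0^*\big(L+f(\mathsf y)|_{\cH_0}\big)^{-1}\mathsf S_0=\frac1L\begin{pmatrix}\alpha&-Q/s\\-Q/s&\tilde\alpha\end{pmatrix}.
\end{align}
This matrix is positive definite, for the odd extension of any continuous $\varphi$ with $|\varphi|<1$. Hence $\Phi(\varphi)>0$.

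By symmetry of the spectrum, $\L_1(f,s)\le L$ if and only if $L+f(\mathsf y)-\mathsf x\succeq0$, with strict inequality exactly when this operator is also invertible. The larger eigenvalue of $s\mb N\J$ is $(s\sqrt{\alpha\tilde\alpha}-Q)/L$. So the $\cH_0$ block of the operator is nonnegative exactly when $b\ge\sqrt{\alpha\tilde\alpha}$, and is in addition invertible exactly when this inequality is strict. This proves the lemma for $s\le t_c$.

Let $s>t_c$. Under either (i) or (ii) we have $b>\sqrt{\alpha\tilde\alpha}$. By Woodbury's formula, the Schur complement of the $\cH_0$ block is
\begin{align}
\label{eq-schur}
L\mb I+q\J-\mb D(s^{-1}\J-\mb N)^{-1}\mb D=
\begin{pmatrix}L(1-c^2\tilde\alpha/\Delta)&q-Lc\tilde cb/\Delta\\ q-Lc\tilde cb/\Delta&L(1-\tilde c^2\alpha/\Delta)\end{pmatrix}.
\end{align}
The first diagonal entry has the sign of $L-\Phi(\varphi)$, which proves (i). Since $c^2(s^2+\gamma)=\tilde c^2(s^2+1)$, we have $c^2\tilde\alpha-\tilde c^2\alpha=c^2-\tilde c^2\ge0$. So the second diagonal entry is at least the first. Under (ii) both are nonnegative, and \eqref{eq-schur} is positive semidefinite exactly when $q\in I_s$. (This choice of one free entry is an instance of Parrott's completion theorem \cite{parrott}.) \qed

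\subsubsection{Proof of Lemma \ref{lem-mono}}

(i) Put $E_s(\beta)=\beta s\kappa_s+\ell(s)^2/(\beta s\kappa_s)$ and $h_s(\beta)=\omega_s(\beta+\beta^{-1})/2$. Applying $2\sqrt{AB}=\min_{\beta>0}(\beta A+B/\beta)$ to \eqref{eq-Phi},
\begin{align}
\label{eq-Phibeta}
\Phi_s(\varphi)=\min_{\beta>0}\left\{\frac{E_s(\beta)}2+\gamma\int\frac{h_s(\beta)\varphi^2-\sigma\varphi}{1-\varphi^2}\,\frac{d\rho}{\omega_s^2-\sigma^2}\right\}.
\end{align}
For $h\ge\sigma$ and $R=\sqrt{h^2-\sigma^2}$, we have the identity
\begin{align}
\label{eq-square}
\frac{h\varphi^2-\sigma\varphi}{1-\varphi^2}=-\frac{h-R}2+\frac{h+R}{2(1-\varphi^2)}\Big(\varphi-\frac\sigma{h+R}\Big)^2 .
\end{align}
Hence $\Phi_t(\varphi)\ge\lambda(t)$. If $t\ne t_c$, then $h>\sigma_+$, so $\varphi_t<1$ on $[\sigma_-,\sigma_+]$ and equality holds at $\varphi_t$. For any $t$, the left side of \eqref{eq-square} at $(1-\eps)\varphi_t$ lies in $[-\sigma/2,0]$. The limit in (i) therefore follows by dominated convergence.

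(ii) For $s\le t_c$, put $V=\gamma\int(1-\varphi^2)^{-1}(\omega_s^2-\sigma^2)^{-1}d\rho$. The measure \eqref{eq-density} and the atom at $0$ have total mass $\mb I$, so
\begin{align*}
\alpha_s=(1+s^{-2})V,\qquad\tilde\alpha_s=\frac{1-\gamma}{1+s^2}+(1+\gamma s^{-2})V .
\end{align*}
Thus $s^2\alpha_s\tilde\alpha_s=V(1-\gamma+\omega_s^2V)$, and
\begin{align*}
2\Phi_s(\varphi)=\min_{\theta>0}\frac1\theta\left\{1-\gamma+\gamma\int\Big(1+\frac{\theta^2+\sigma^2-2\theta\sigma\varphi}{\omega_s^2-\sigma^2}\Big)\frac{d\rho}{1-\varphi^2}\right\}.
\end{align*}
The numerator $\theta^2+\sigma^2-2\theta\sigma\varphi$ is nonnegative, and $\omega_s$ decreases on $(0,t_c]$. This proves (ii).

(iii) By (ii), we may assume $t_c\le s<t$. In this range
\begin{align*}
E_s(\beta)=\kappa_s\Big(\beta s+\frac1{\beta s}\Big)=\Big(\beta-\frac1\beta\Big)s\kappa_s+\frac{\omega_s}\beta .
\end{align*}
Let $\beta$ be the minimizer defining $\varphi_t$. We find $\beta'$ between $\beta$ and $1$ with $E_s(\beta')\le E_t(\beta)$.
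\begin{itemize}
\item If $\beta\ge1$, take $\beta'=\beta$ and use the second expression.
\item If $\beta<1$ and $s\ge1/\beta$, take $\beta'=\beta$ and use the first expression.
\item If $\beta<1$ and $1\le s<1/\beta$, take $\beta'=1/s$. Then $E_s(\beta')=2\kappa_s\le2\kappa_t\le E_t(\beta)$.
\item If $\beta<1$ and $s<1$, take $\beta'=1$, so that $E_s(\beta')=\omega_s$. When $t\le1$, we have $\omega_s\le\omega_t=E_t(1)\le E_t(\beta)$. When $t>1$, we have $\omega_s\le\omega_1=2\kappa_1\le2\kappa_t\le E_t(\beta)$.
\end{itemize}
In all cases $h_s(\beta')\le h_t(\beta)=h$. So, for $\sigma>0$,
\begin{align*}
\frac{h_s(\beta')\varphi_t^2-\sigma\varphi_t}{1-\varphi_t^2}\le-\frac{h-R}2<0 .
\end{align*}
Since $\omega_s<\omega_t$, inserting $\beta'$ in \eqref{eq-Phibeta} gives $\Phi_s(\varphi_t)<\Psi_t(\beta)=\lambda(t)$.

Monotonicity of $\lambda$ follows from (i)--(iii). Positivity follows from $\Phi_t(\varphi_t)>0$ for $t\ne t_c$, and then at $t_c$ by monotonicity. \qed

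\subsection{Proof of Proposition \ref{prop-compare}}

At $\beta=\ell(t)/(t\kappa_t)$, the first two terms of \eqref{eq-lambda} contribute exactly $\ell(t)$, and the integral is positive. So $\lambda(t)<\ell(t)$.

If $\gamma=1$ and $t\le1$, then $\kappa_t=1$ and $\ell(t)=t$. The two factors in the second form of \eqref{eq-Phi} coincide, so $\beta=1$ is optimal in \eqref{eq-Phibeta} for every $\varphi$. Hence $\lambda(t)=\Psi_t(1)$, with $h=\omega_t=t+1/t$. Since $\int\omega_t(\omega_t^2-\sigma^2)^{-1}d\rho=m_1(\omega_t)=t$, we get
\begin{align*}
\lambda(t)=\frac t2+\frac12\int\frac{d\rho(\sigma)}{\sqrt{\omega_t^2-\sigma^2}} .
\end{align*}
Substituting $d\rho=\pi^{-1}\sqrt{4-\sigma^2}\,d\sigma$ gives the stated formula. \qed

\section{Conclusion}
\label{sec-conclusion}

We have shown that, for bounded signals of any rank in Gaussian noise, shrinkage of the whole spectrum is asymptotically minimax among all estimators under operator norm loss, with optimal loss \eqref{eq-Lambda} (Theorem \ref{thm-main}). This does not require knowing the limiting law of the signal's singular values (Proposition \ref{prop-adapt}). At rank $o(n)$, the shrinker \eqref{eq-ft} is optimal (Theorem \ref{thm-low}), and its loss is strictly smaller than that of \cite{leeb} (Proposition \ref{prop-compare}). At proportional rank our formula is variational, and we have evaluated it only in the cases of Proposition \ref{prop-examples}. We do not know whether the countable exceptional set in Theorem \ref{thm-main}(d) can be nonempty.

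\end{document}
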